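# Compact Location in Planar Networks in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum diameter placement problem asks for $p$ nodes of a network whose largest pairwise distance is as small as possible. It is solvable in polynomial time on trees and in the Euclidean plane. In general networks, approximating it within a factor below 2 is NP-hard.

We solve the problem exactly, in deterministic time $n^{O(\log^2 n)}$, on planar networks with arbitrary nonnegative edge lengths. Node weights and distinguished nodes are allowed. The planar case is therefore not NP-hard unless NP has quasi-polynomial time algorithms. In contrast, we prove NP-hardness for networks on every closed surface other than the sphere, and for networks of treewidth at most 6.

The algorithm comes from a general theorem. If a graph has no $k+1$ odd cycles that are pairwise disjoint and nonadjacent, then a maximum independent set can be found in time $n^{O(k^2\log^2 n)}$. This also gives time $n^{O(\log^2 n)}$ for minimum diameter placement in three-dimensional Euclidean space, and for maximum clique in disk graphs and three-dimensional unit ball graphs. The best earlier exact bound that we know of for these two clique problems is $2^{\tilde O(n^{2/3})}$. We do not obtain polynomial time for any of these problems.

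## 1 Introduction

In a compact location problem, one chooses sites for $p$ facilities so that the facilities are close to one another. The sites may be processors that run a parallel job, plants that exchange parts, or data points that form a cluster. When performance is governed by the slowest pair, the quantity to minimize is the diameter of the chosen set. This is the minimum diameter placement problem (MDP).

Radhakrishnan, Krumke, Marathe, Rosenkrantz and Ravi [RKMRR93] showed that 2 is the best approximation ratio for MDP in general metric networks, unless P = NP. They then asked how the complexity depends on the topology of the network, and gave a polynomial time algorithm for trees. Aggarwal, Imai, Katoh and Suri [AIKS91] had given one for points in the Euclidean plane.

Planar networks generalize both settings, but neither algorithm extends to them. The planar case also captures a well-known open problem, that of finding a maximum clique in a disk graph. We show that planar networks admit an exact quasi-polynomial time algorithm, and that the problem becomes NP-hard on every other surface.

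### 1.1 Minimum Diameter Placement in Planar Networks

Running times are stated up to a factor polynomial in the length of the input.

**Theorem 1.1** *Given a planar network with $n$ nodes and nonnegative rational edge lengths, an optimal placement for MDP can be found deterministically in time $n^{O(\log^2 n)}$.*

The number $p$ of facilities is part of the input, and the lengths are written in binary. It follows that planar MDP is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.

### 1.2 Extension to node weights and distinguished nodes

The most general diameter problem of [RKMRR93] is denoted $MDP^D_{wt}$. Some facilities are already in place, and the largest node weight in the placement is added to its diameter.

**Theorem 1.2** *On planar networks, $MDP^D_{wt}$ can be solved exactly in deterministic time $n^{O(\log^2 n)}$.*

### 1.3 Independent sets and the geometric case

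The *induced odd cycle packing number* $\mathrm{iocp}(H)$ of a graph $H$ is the largest number of odd cycles of $H$ that are vertex-disjoint and have no edges between them. Our main technical result is the following.

**Theorem 1.3** *Given an integer $k\ge1$ and an $n$-vertex graph $H$ with $\mathrm{iocp}(H)\le k$, a maximum independent set of $H$ can be found deterministically in time $n^{O(k^2\log^2 n)}$.*

Theorems 1.1 and 1.2 follow because the graph of "too distant" pairs in a planar network has $\mathrm{iocp}\le 1$. Combining Theorem 1.3 with a structural result of [B+21] gives three further algorithms.

**Corollary 1.4** *The following can be found deterministically in time $n^{O(\log^2 n)}$:*

1. *a $p$-point subset of minimum Euclidean diameter among $n$ rational points of $\mathbb R^3$;*
2. *a maximum clique in an $n$-vertex intersection graph of disks of arbitrary radii in the plane;*
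3. *a maximum clique in an $n$-vertex intersection graph of unit balls in $\mathbb R^3$.*

*In the last two cases, no geometric representation is needed.*

### 1.4 Other Topologies

Planarity cannot be replaced by bounded genus or bounded treewidth, unless NP has quasi-polynomial time algorithms.

**Theorem 1.5** *MDP is NP-hard, even with unit edge lengths and with all nodes available, on each of the following classes:*

1. *networks that embed in any one fixed closed surface other than the sphere;*
2. *networks of treewidth at most 6.*

Section 2 gives definitions, and Section 3 describes earlier work. Theorem 1.3 is proved in Section 4. Section 5 applies it to planar networks and to geometric instances, and Section 6 proves Theorem 1.5.

## 2 Preliminaries

A **network** is a connected undirected graph with nonnegative rational edge lengths. We write $d(u,v)$ for the shortest path distance, and $\mathrm{DIA}(P)=\max_{u,v\in P}d(u,v)$.

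**(a) Minimum Diameter Placement (MDP)**

**Instance:** A network, a set $X$ of available nodes, and an integer $p$ with $2\le p\le|X|$.

**Requirement:** Find $P\subseteq X$ with $|P|=p$ that minimizes $\mathrm{DIA}(P)$.

**(b) Minimum Diameter Placement with Node Weights and Distinguished Nodes ($MDP^D_{wt}$)**

**Instance:** A network with rational node weights $\omega(v)\ge0$, disjoint sets $X$ and $T$ of available and distinguished nodes, and an integer $p\le |X|$.

**Requirement:** Find $P\subseteq X$ with $|P|=p$ that minimizes $\mathrm{DIA}(P\cup T)+\max_{v\in P\cup T}\omega(v)$.

For a threshold $D$, the **conflict graph** $H_D$ has vertex set $X$, with $u$ and $v$ adjacent when $d(u,v)>D$. A subset of $X$ has diameter at most $D$ exactly when it is independent in $H_D$.

Let $H=(V,E)$ be a graph. For $S\subseteq V$, the set $N[S]$ consists of $S$ and all its neighbors. Passing to an induced subgraph does not increase iocp. For $x\in\mathbb R^V$, write $x(S)=\sum_{v\in S}x_v$ and $|x|=x(V)$. The **slack** of an edge $e=uv$ is $s_e(x)=1-x_u-x_v$. Let
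$$Q(H)=\{x\in[0,1]^V: s_e(x)\ge0\text{ for all }e\in E\},\qquad \alpha^*(H)=\max_{x\in Q(H)}|x|.$$

We use three standard facts.

- The vertices of $Q(H)$ are **half-integral**, that is, their coordinates lie in $\{0,\frac12,1\}$ [NT74]. An optimal vertex can be found in polynomial time.
- If $H$ has no isolated vertices, linear programming duality gives polynomial time computable numbers $y_e,\eta_v\ge0$ such that, for every $x\in\mathbb R^V$,
$$\alpha^*(H)-|x|=\sum_{e\in E}y_es_e(x)+\sum_{v\in V}\eta_vx_v. \tag{1}$$
Here $y$ is a minimum fractional edge cover, and $\eta_v=\sum_{e\ni v}y_e-1$.
- The point of minimum Euclidean norm in a nonempty polytope, given by rational inequalities, can be computed exactly in polynomial time [KTK79].

## 3 Related Work

The algorithm of [AIKS91] for the Euclidean plane and the clique algorithm for unit disk graphs [CCJ90] rest on the same observation. Once a farthest pair is guessed, the remaining conflict graph is bipartite. This fails in three dimensions and for disks of different radii. Afshani and Chan [AC05] gave approximation algorithms for the three-dimensional case.

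The closest earlier work is that of Bonamy, Bonnet, Bousquet, Charbit, Giannopoulos, Kim, Rzążewski, Sikora and Thomassé [B+21]. They proved that complements of disk graphs and of three-dimensional unit ball graphs have $\mathrm{iocp}\le1$. From this they obtained approximation schemes and exact $2^{\tilde O(n^{2/3})}$-time algorithms for maximum clique, leaving NP-hardness open. Our Lemma 5.1 is a network analogue of their theorem for disks.

Keil and Mondal [KM25] gave a polynomial time clique algorithm for disks with a fixed number of distinct radii. Dvořák and Pekárek [DP23] gave approximation schemes for independent set in graphs of bounded iocp.

Exact algorithms were known under stronger hypotheses than that of Theorem 1.3. Independent set is polynomial when the number of vertex-disjoint odd cycles is bounded, whether or not they are adjacent [AWZ17, FJWY21]. It is quasi-polynomial when the number of disjoint nonadjacent cycles of either parity is bounded [B+24].

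Several of our ingredients have precedents. The gap to the linear relaxation serves as a progress measure in parameterized algorithms [LNRRS14]. Recursion with one unproductive branch and few productive steps appears in [GL20]. Inequality (3) is the easy direction of Berge's characterization of maximum independent sets [Be81], and Lemma 4.5 is a fractional relative of Hajnal's lemma [Ha65]. Rounding at a random distance threshold is standard. Proving clique hardness through twice subdivided graphs goes back to [Po74, MP92].

## 4 The Independent Set Algorithm

We decide whether $H$ has an independent set of size at least $p$. Progress is measured by the **excess**
$$g=\alpha^*(H)-p .$$

The idea is to cut an odd cycle into short paths, and to ask how much the relaxation loses when it must take every other vertex of a path. If all these losses are small, the corresponding fractional solutions can be merged to dispose of the cycle and its neighborhood. After at most $k$ such steps, what remains is bipartite.

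Otherwise some path has a large loss. A solution that takes its alternate vertices reduces the excess substantially, and any other solution satisfies a new linear inequality. We show that polynomially many inequalities suffice to exclude a vertex.

In Sections 4.1–4.4, the graph $H=(V,E)$ has $n\ge2$ vertices, none of them isolated. We assume $\mathrm{iocp}(H)\le k$ and $g\ge0$, and we fix $y,\eta$ as in (1). Set
$$B=\lceil\log_2n\rceil,\qquad R=B+2,\qquad L=48kR,\qquad M=4L .$$

### 4.1 Merging half-integral points

Let $U\subseteq V$ and $x\in Q(H[U])$. The **cost** of $x$ is $c(x)=\sum_{e\subseteq U}y_es_e(x)$. We say that $x$ **decides** a vertex $v\in U$ if $x_v\in\{0,1\}$. When $U=V$, identity (1) gives $c(x)\le\alpha^*(H)-|x|$.

**Definition 4.1** *For an independent set $S$, let*
$$\mathrm{loss}(S)=\alpha^*(H)-|S|-\alpha^*(H-N[S]).$$
*If $S$ is not independent, let $\mathrm{loss}(S)=\infty$. The set $S$ is **heavy** if $\mathrm{loss}(S)>g/(2kM)$.*

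For independent $S$, let $x^S$ be 1 on $S$, 0 on $N[S]\setminus S$, and equal to an optimal vertex of $Q(H-N[S])$ elsewhere. This is a half-integral point of $Q(H)$. It decides all of $N[S]$, and $c(x^S)\le\mathrm{loss}(S)$.

**Lemma 4.2** *For $i=1,\dots,m$, let $x^i$ be a half-integral point of $Q(H[U_i])$, where $U_i$ contains every vertex not decided by any of $x^1,\dots,x^{i-1}$. Suppose that the vertices decided by none of the points induce a bipartite graph. Then one can find in polynomial time an independent set $I$ with*
$$\alpha^*(H)-|I|\le2\sum_{i=1}^mc(x^i).$$

**Proof:** Let $x^0$ be an optimal vertex of $Q(H)$, and let $U_0=V$. By (1), $c(x^0)=0$, and $x^0_v=0$ whenever $\eta_v>0$.

Define $\chi\in\{0,1\}^V$ as follows. A vertex takes its value from the first of $x^0,x^1,\dots,x^m$ that decides it. The remaining vertices take their values from a proper 2-coloring of the graph they induce.

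Consider an edge $e=uv$. If neither end is ever decided, then $s_e(\chi)=0$. Otherwise, let $i$ be the first index for which $x^i$ decides an end of $e$. Both ends lie in $U_i$, and there are two cases.

- If $x^i$ decides both ends, then $s_e(\chi)=s_e(x^i)$.
- If $x^i$ decides only $u$, then $x^i_v=\frac12$, which forces $x^i_u=0$. Hence $\chi_u=0$ and $0\le s_e(\chi)\le1=2s_e(x^i)$.

Thus $\chi$ is the incidence vector of an independent set $I$, and $c(\chi)\le2\sum_{i\ge0} c(x^i)$. Since $\chi_v=0$ whenever $\eta_v>0$, identity (1) gives $\alpha^*(H)-|I|=c(\chi)$. □

### 4.2 Two families of inequalities

An **even path** is a path $W=v_0v_1\cdots v_{2r}$ of $H$, where $r\ge0$. Put $S(W)=\{v_0,v_2,\dots,v_{2r}\}$. The **path inequality** of $W$ is
$$x(W)\le r. \tag{2}$$
The **exchange inequality** of an independent set $A$ is
$$x(N[A])\ge|A|. \tag{3}$$

**Lemma 4.3** *Every independent set that does not contain $S(W)$ satisfies (2). Every maximum independent set satisfies (3).*

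**Proof:** Suppose that $v_{2i}\notin I$. The other vertices of $W$ pair up into $r$ edges, so $I$ has at most $r$ vertices on $W$. For the second claim, the set $(I\setminus N[A])\cup A$ is independent, so it is no larger than a maximum independent set $I$. □

### 4.3 Logarithmic edge lengths

Fix a rational point $x\in Q(H)$ with $x_v\ge1/n$ for all $v$. Every vertex has a neighbor, so also $x_v\le1-1/n$.

Let $\mu:[0,\infty)\to(0,\frac12]$ satisfy $\mu(j)=2^{-j-1}$ at integers $j$, and let it be linear in between. Away from the integers,
$$\mu/2\le-\mu'\le\mu. \tag{4}$$
Define an increasing bijection $F:\mathbb R\to(0,1)$ by $F(-a)=\mu(a)$ and $F(a)=1-\mu(a)$ for $a\ge0$. Then $F(-t)=1-F(t)$, and (4) gives $F'\le F$ almost everywhere. Put
$$\phi_v=F^{-1}(x_v),\qquad \ell_{uv}=-(\phi_u+\phi_v)\quad(uv\in E).$$
These numbers are rational and can be computed in polynomial time. We have $|\phi_v|\le B$. Since $x_v\le1-x_u$ on each edge, we also have $0\le\ell_{uv}\le2B$. In the rest of Section 4, lengths of paths and cycles are measured by $\ell$.

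**Lemma 4.4** *If an even path $W=v_0\cdots v_{2r}$ has length at most $\frac12$, then $x(W)\ge r+1/(6n)$.*

**Proof:** Let $\psi_j=(-1)^j\phi_{v_j}$. Then $F(\psi_j)$ equals $x_{v_j}$ for even $j$ and $1-x_{v_j}$ for odd $j$. Hence the edge $v_{j-1}v_j$ has length $|\psi_j-\psi_{j-1}|$ and slack $|F(\psi_j)-F(\psi_{j-1})|$.

All the $\psi_j$ lie within $\frac12$ of $\psi_0$. On that interval, $F'\le F\le\sqrt e\,F(\psi_0)=\sqrt e\,x_{v_0}$. The total slack along $W$ is therefore at most $\frac{\sqrt e}2x_{v_0}$, and
$$x(W)-r=x_{v_0}-\sum_{i=1}^rs_{v_{2i-1}v_{2i}}(x)\ge\Big(1-\frac{\sqrt e}2\Big)x_{v_0}\ge\frac1{6n}.\qquad\Box$$

An edge can be long even when its slack is tiny. The next lemma shows that the exchange inequalities still control the total length. For $t\ge0$, let $A_t=\{v:\phi_v>t\}$. Every neighbor $u$ of $A_t$ has $\phi_u<-t$, so $A_t$ is independent. There are at most $n+1$ distinct sets $A_t$.

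**Lemma 4.5** *Suppose that $|x|\ge p$, and that $x(N[A_t])\ge|A_t|-1/n$ for all $t\ge0$. Then*
$$\sum_{e\in E}y_e\ell_e\le2R\,\big(g+\tfrac12\big). \tag{5}$$

**Proof:** Let $z_v=\frac12+\phi_v/(2R)$. Then $z\in Q(H)$ and $s_e(z)=\ell_e/(2R)$. By (1), it suffices to show that $|z|\ge p-\frac12$.

For $0\le a\le B$, put
$$w(a)=\frac{1-a/R}{2\mu(a)}-1 .$$
We have $w(0)=0$. The function $w$ is nondecreasing, because by (4) the derivative of $\ln(1+w)$ is
$$-\frac1{R-a}-\frac{\mu'(a)}{\mu(a)}\ge-\frac12+\frac12=0.$$

Write $a_v=|\phi_v|$, and let $\sigma_v$ be the sign of $\phi_v$. Then $\mu(a_v)=\min(x_v,1-x_v)\ge1/n$, so $w(a_v)\le n/2$. Substituting the definitions gives
$$x_v-z_v=\sigma_v\,\mu(a_v)\,w(a_v).$$
With $\bar a=\max_va_v$, it follows that
$$|x|-|z|=\int_0^{\bar a}w'(t)\,\beta(t)\,dt,\qquad\text{where}\quad \beta(t)=\sum_{v:\,a_v>t}\sigma_v\mu(a_v).$$
All neighbors of $A_t$ have $\phi<-t$, so
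$$\beta(t)=\sum_{\phi_v>t}(1-x_v)-\sum_{\phi_v<-t}x_v\le|A_t|-x(N[A_t])\le\frac1n .$$
Hence $|x|-|z|\le w(\bar a)/n\le\frac12$. □

Under (5), the neighborhood of a long shortest odd cycle can be decided cheaply.

**Lemma 4.6** *Suppose that (5) holds. Let $C$ be a shortest odd cycle of $H[U]$, and suppose that its length $L_0$ is at least $L$. Then one can find in polynomial time two half-integral points of $Q(H[U])$, each of cost at most $(g+\frac12)/(4k)$, which together decide all of $N[C]\cap U$.*

**Proof:** All walks and distances in this proof are in $H[U]$. Choose a vertex $o_1$ of $C$. Edges have length at most $2B$, so some vertex $o_2$ of $C$ splits it, together with $o_1$, into two arcs of length at most $L_0/2+B$. Every vertex of $N[C]\cap U$ is then within distance $L_0/4+5B/2$ of $o_1$ or $o_2$.

Fix $o\in\{o_1,o_2\}$. For $v$ in the component of $C$, let $d_0(v)$ and $d_1(v)$ be the least lengths of walks from $o$ to $v$ with an even and an odd number of edges, respectively. Put $f(v)=(d_1(v)-d_0(v))/2$, and put $f=0$ on the other components.

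For an edge $uv$ in the component of $C$, we have $|d_1(u)-d_0(v)|\le\ell_{uv}$, and likewise with $u$ and $v$ exchanged. So $|f(u)+f(v)|\le\ell_{uv}$ on every edge of $H[U]$. The function $h=\phi+f$ therefore satisfies
$$-2\ell_{uv}\le h_u+h_v\le0. \tag{6}$$

An odd closed walk contains an odd cycle that is no longer than the walk. Thus $d_0(v)+d_1(v)\ge L_0$, and $|f(v)|\ge L_0/2-\min(d_0(v),d_1(v))$. If $v$ is within distance $L_0/4+5B/2$ of $o$, then
$$|h_v|\ge L_0/4-7B/2\ge\lambda,\qquad\text{where }\lambda=8kR. \tag{7}$$

For $0\le\tau<\lambda$, set $x^\tau_v=1$ if $h_v>\tau$, set $x^\tau_v=0$ if $h_v<-\tau$, and set $x^\tau_v=\frac12$ otherwise. By (6), $x^\tau\in Q(H[U])$. By (7), it decides every vertex within distance $L_0/4+5B/2$ of $o$.

For uniformly random $\tau$, the expectation of $x_v^\tau$ is $\frac12+\bar h_v/(2\lambda)$, where $\bar h_v$ is $h_v$ truncated to $[-\lambda,\lambda]$. Truncation is odd and 1-Lipschitz. So by (6), the expected slack of an edge $e$ is at most $\ell_e/\lambda$. By (5), some $\tau$ satisfies
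$$c(x^\tau)\le\frac{2R(g+\frac12)}{\lambda}=\frac{g+\frac12}{4k}.$$
There are at most $n+1$ distinct points $x^\tau$, so we can try them all. Doing this for $o_1$ and for $o_2$ gives the two points. □

### 4.4 Excluding a vertex

The procedure in Figure 1 either solves the instance or finds an inequality violated by $x$. Shortest odd cycles are computed by shortest paths in the bipartite double cover.

> **PROCEDURE** *Separate*$(x)$
>
> /\* $x\in Q(H)$, $|x|\ge p$, and $x_v\ge1/n$ for all $v$. \*/
>
> 1. **If** $x(N[A_t])<|A_t|-1/n$ for some $t\ge0$ **Then Return** the exchange inequality of $A_t$.
> 2. $U\leftarrow V$; $\mathcal L\leftarrow$ the empty list.
> 3. **While** $H[U]$ is not bipartite **Do**
>    - (a) Find a shortest odd cycle $C$ of $H[U]$.
>    - (b) **If** $C$ has length at least $L$ **Then** append the two points of Lemma 4.6 to $\mathcal L$.
>    - (c) **Else** find even paths $W_1,\dots,W_m$, with $m\le M$ and each of length at most $\frac12$, such that $\bigcup_iS(W_i)=V(C)$. **If** some $S(W_i)$ is heavy **Then Return** the path inequality of $W_i$. **Else** append all the points $x^{S(W_i)}$ to $\mathcal L$.
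>    - (d) $U\leftarrow U\setminus N[C]$.
> 4. **Return** the independent set that Lemma 4.2 produces from $\mathcal L$.

Figure 1: Separation Procedure

**Lemma 4.7** *Separate runs in polynomial time. It returns either an independent set of size at least $p$, or an inequality that $x$ violates by at least $1/(6n)$. The inequality is an exchange inequality, or the path inequality of a path $W$ with $S(W)$ heavy.*

**Proof:** We first construct the paths of Step 3(c). Traverse the vertices of $C$ in order, and split them greedily into maximal subpaths of length at most $\frac12$. Each subpath except the last has length greater than $\frac12$ once the next edge is added. Since $C$ is shorter than $L$, there are at most $2L$ subpaths.

On each subpath, the vertices in even positions form a set $S(W)$ for an even path $W$ contained in it. The same holds for the vertices in odd positions, if there are any. This gives at most $4L=M$ even paths.

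An inequality returned in Step 1 is violated by more than $1/n$. One returned in Step 3(c) is violated by at least $1/(6n)$, by Lemma 4.4.

Suppose that no inequality is returned. Then (5) holds by Lemma 4.5, so Step 3(b) is justified. Cycles chosen in different iterations are disjoint and have no edges between them. Hence there are at most $k$ iterations.

Each iteration decides all the vertices that it removes from $U$, so $\mathcal L$ satisfies the hypotheses of Lemma 4.2. The points appended in one iteration have total cost at most $(g+\frac12)/(2k)$ in case (b), and at most $M\cdot g/(2kM)=g/(2k)$ in case (c). The resulting set $I$ therefore satisfies
$$\alpha^*(H)-|I|\le2\cdot k\cdot\frac{g+\frac12}{2k}=g+\tfrac12 .$$
Thus $|I|\ge p-\frac12$. Both $|I|$ and $p$ are integers, so $|I|\ge p$. □

**Theorem 4.8** *In polynomial time, one can find either*

1. *an independent set of size at least $p$; or*
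2. *a vertex $v$ and a list $\mathcal S$ of at most $36n^4+1$ heavy sets, such that every maximum independent set of size at least $p$ either avoids $v$ or contains a member of $\mathcal S$.*

**Proof:** We maintain a polytope $K$, initially $\{x\in Q(H):|x|\ge p\}$. Let
$$K^+=K\cap\{x:x_v\ge1/n\text{ for all }v\}.$$
While $K^+$ is nonempty, call *Separate* on its point of minimum Euclidean norm. If an independent set is returned, stop. Otherwise add the returned inequality to $K$. If it is the path inequality of $W$, also add $S(W)$ to $\mathcal S$.

Let $x$ and $x'$ be the points used in two consecutive calls. The inequality added between them has coefficients in $\{0,1\}$. It holds at $x'$ and is violated at $x$ by at least $1/(6n)$. Hence $\|x'-x\|_2^2\ge1/(36n^3)$.

The point $x$ has minimum norm in a convex set that contains $x'$. Therefore
$$\|x'\|_2^2\ge\|x\|_2^2+\|x'-x\|_2^2 .$$
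Squared norms lie in $[0,n]$, so there are at most $36n^4+1$ calls. The descriptions of all the polytopes have polynomial length, and so do their minimum norm points.

Suppose that $K^+$ becomes empty. Then there is a vertex $v$ such that no point of $K$ has $x_v=1$. Otherwise, the average of one such point for each vertex would lie in $K^+$. We find $v$ by linear programming.

Let $I$ be a maximum independent set with $|I|\ge p$ and $v\in I$. Its incidence vector is not in $K$, so it violates one of the added inequalities. By Lemma 4.3, this is a path inequality, and $I$ contains the corresponding member of $\mathcal S$. □

### 4.5 Branching

The complete algorithm is shown in Figure 2.

> **PROCEDURE** *Solve*$(H,p)$
>
> 1. Put all isolated vertices into the solution, delete them, and decrease $p$ by their number.
> 2. **If** $p\le0$ **Then Return** success. **If** $\alpha^*(H)<p$ **Then Return** failure.
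> 3. Apply Theorem 4.8. **If** it finds an independent set **Then Return** success with that set.
> 4. Call *Solve*$(H-v,\,p)$.
> 5. **For** each independent $S\in\mathcal S$ **Do** call *Solve*$(H-N[S],\,p-|S|)$, and add $S$ to any solution found.
> 6. **Return** a solution if some call succeeded, and failure otherwise.

Figure 2: Procedure for the independent set problem

**Proof of Theorem 1.3:** All graphs in the recursion are induced subgraphs of the input, so they have $\mathrm{iocp}\le k$. Any solution returned is independent and large enough.

Conversely, suppose that a maximum independent set $I$ has size at least $p$ and that Step 4 is reached. By Theorem 4.8, either $I$ lies in $H-v$, or $I\supseteq S$ for some $S\in\mathcal S$. In the second case, $I\setminus S$ is an independent set of $H-N[S]$ of size at least $p-|S|$. By induction, some recursive call succeeds.

To bound the time, follow the excess along a path of the recursion tree. Step 1 leaves it unchanged, and Step 4 does not increase it. A call in Step 5 has excess
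$$\alpha^*(H-N[S])-(p-|S|)=g-\mathrm{loss}(S)<\Big(1-\frac1{2kM}\Big)g .$$
The value of $M$ does not increase as the graph shrinks, so we may use its initial value in this bound.

The excess is a multiple of $\frac12$ and is initially at most $n$. After $\lceil2kM\ln(2n)\rceil$ calls from Step 5, it is therefore at most 0. After one more such call it is negative, and the recursion stops. So a path of the tree contains $O(k^2\log^2n)$ calls from Step 5.

Each call deletes a vertex, so a path has length at most $n$. A node of the tree is determined by its depth, the positions of the Step 5 calls leading to it, and the list entries used in those calls. Hence the tree has $n^{O(k^2\log^2n)}$ nodes, and each takes polynomial time. Running *Solve* for $p=1,\dots,n$ finds a maximum independent set. □

## 5 Location Problems Restricted to Planar Networks

**Lemma 5.1** *For every planar network, every set of available nodes and every threshold $D$, we have $\mathrm{iocp}(H_D)\le1$.*

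**Proof:** Suppose that $a_1\cdots a_r$ and $b_1\cdots b_s$ are disjoint odd cycles of $H_D$ with no edges between them. Indices are taken modulo $r$ and $s$. Embed the network in $\mathbb C$, and let $P_{ij}$ be a shortest path from $a_i$ to $b_j$. Its length is at most $D$.

If $i'=i\pm1$ and $j'=j\pm1$, with any choice of signs, then $P_{ij}$ and $P_{i'j'}$ are disjoint. Indeed, a common node would give
$$d(a_i,a_{i'})+d(b_j,b_{j'})\le d(a_i,b_j)+d(a_{i'},b_{j'})\le2D,$$
whereas both terms on the left exceed $D$.

For a curve $\gamma:[0,1]\to\mathbb C$ and a point $z$ not on it, let $\theta(\gamma,z)$ be the total change of $\arg(\gamma(t)-z)$ along $\gamma$. For disjoint curves $\gamma$ and $\gamma'$, the function $\gamma(t)-\gamma'(t')$ has no zero on the unit square. So it has a continuous argument there. Let $\Theta(\gamma,\gamma')$ be the change of this argument from $(0,0)$ to $(1,1)$. Adding the changes along the two routes around the boundary of the square gives
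$$2\Theta(\gamma,\gamma')=\theta(\gamma,\gamma'(0))+\theta(\gamma,\gamma'(1))+\theta(\gamma',\gamma(0))+\theta(\gamma',\gamma(1)). \tag{8}$$

Put $\Theta^+_{ij}=\Theta(P_{ij},P_{i+1,j+1})$ and $\Theta^-_{ij}=\Theta(P_{i,j+1},P_{i+1,j})$. In both cases, the difference of the two curves starts at $a_i-a_{i+1}$. It ends at $b_j-b_{j+1}$ in the first case and at $b_{j+1}-b_j$ in the second. Hence $\Theta^+_{ij}-\Theta^-_{ij}\equiv\pi\pmod{2\pi}$. Since $rs$ is odd,
$$\sum_{i,j}\Theta^+_{ij}-\sum_{i,j}\Theta^-_{ij}\equiv\pi\pmod{2\pi}.$$

On the other hand, apply (8) and shift the indices. Both $2\sum_{i,j}\Theta^+_{ij}$ and $2\sum_{i,j}\Theta^-_{ij}$ turn out to equal
$$\sum_{i,j}\Big(\theta(P_{ij},a_{i-1})+\theta(P_{ij},a_{i+1})+\theta(P_{ij},b_{j-1})+\theta(P_{ij},b_{j+1})\Big).$$
This is a contradiction. □

**Proof of Theorem 1.1:** The optimal diameter is one of the $O(n^2)$ pairwise distances. For each such value $D$, find a maximum independent set of $H_D$, using Lemma 5.1 and Theorem 1.3 with $k=1$. Take the least $D$ for which this set has at least $p$ nodes, and output any $p$ of them. □

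**Proof of Theorem 1.2:** Enumerate the pairs $(D,\omega_0)$ in which $D$ is a distance (possibly 0), $\omega_0$ is a node weight, $D\ge\mathrm{DIA}(T)$, and no node of $T$ has weight above $\omega_0$.

For each pair, keep only the available nodes that have weight at most $\omega_0$ and lie within distance $D$ of every node of $T$. Test whether their conflict graph for threshold $D$ has an independent set of size $p$.

A successful test gives a placement of value at most $D+\omega_0$. The test succeeds for the pair determined by an optimal placement. So a successful pair with the least sum gives an optimal placement. □

**Proof of Corollary 1.4:** It is proved in [B+21] that the disjoint union of two odd cycles is not the complement of a disk graph, and is not the complement of a unit ball graph in $\mathbb R^3$. Both classes are closed under induced subgraphs, so their complements have $\mathrm{iocp}\le1$. Theorem 1.3 now gives parts 2 and 3.

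For part 1, the conflict graph for a threshold $D>0$ is the complement of the intersection graph of the closed balls of radius $D/2$ around the points. Try all pairwise distances as in the proof of Theorem 1.1, comparing their squares. □

## 6 Location Problems on Other Topologies

**Proof of Theorem 1.5:** We reduce from maximum independent set. Let $J$ be a graph with vertices $1,\dots,n$ and edges $1,\dots,m$, and orient its edges arbitrarily. Let $J'$ be obtained by subdividing each edge twice. The independence number of $J'$ exceeds that of $J$ by exactly $m$ [Po74]. We construct networks whose conflict graph is $J'$.

Let $q=2(n+m)+1$. There are three classes $X_0,X_1,X_2$ of *sites*, indexed modulo 3. Each site has coordinates $(s,t)$.

- For each vertex $i$, the class $X_0$ contains $(i,i)$.
- For each edge $e$ from $i$ to $i'$, the class $X_1$ contains $(i,e)$ and the class $X_2$ contains $(e,i')$.

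We will arrange that sites of the same class are within distance $D=5q-1$, while
$$d\big((s,t),(s',t')\big)=5q-|t-s'|\qquad\text{for }(s,t)\in X_j,\ (s',t')\in X_{j+1}. \tag{9}$$
Two sites then conflict exactly when they lie in consecutive classes and $t=s'$. So the conflict graph of the sites is $J'$.

*Surfaces.* Take three grids $\Gamma_0,\Gamma_1,\Gamma_2$ on $\{0,\dots,q\}^2$ with unit edges, and place $X_j$ in $\Gamma_j$. For each $j$, add two hubs.

- The hub $h_j^+$ is joined to all nodes on the side $t=0$ of $\Gamma_j$ and on the side $s=q$ of $\Gamma_{j+1}$.
- The hub $h_j^-$ is joined to all nodes on the side $t=q$ of $\Gamma_j$ and on the side $s=0$ of $\Gamma_{j+1}$.

Every edge at a hub has length $2q$.

Sites in one grid are within distance $2q$. A path from $\Gamma_j$ to $\Gamma_{j+1}$ that visits two or more hubs has length at least $8q$. The shortest path that visits only one hub has length
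$$4q+\min\{t+(q-s'),\ (q-t)+s'\},$$
which proves (9).

The projective plane and the torus each contain three simple closed curves that pairwise cross exactly once, at three distinct points. In the projective plane, take three lines in general position. On the torus, take closed geodesics of slopes $0$, $1$ and $\infty$ in general position. Number the curves and crossings so that curve $j$ passes through crossings $j$ and $j+1$.

Draw $\Gamma_j$ in a small disk around crossing $j$. Let curve $j$ leave it through the sides $t=0$ and $t=q$, and let curve $j-1$ leave it through the other two sides. Reflect the coordinate $s$ in $\Gamma_{j+1}$ if necessary. Then one arc of curve $j$ joins the two sides adjacent to $h_j^+$, and the other arc joins the two sides adjacent to $h_j^-$. Drawing each hub and its edges along its arc gives an embedding.

Every closed surface other than the sphere has the torus or the projective plane as a connected summand. So the network embeds in every such surface.

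*Treewidth.* Omit the grids. Join each site $(s,t)\in X_j$ directly to $h_j^+,\ h_j^-,\ h_{j-1}^+,\ h_{j-1}^-$, by edges of lengths $2q+t,\ 3q-t,\ 3q-s,\ 2q+s$, respectively. Formula (9) holds as before. Two sites of one class are within distance $4q+t+t'\le D$. Deleting the six hubs leaves no edges, so the treewidth is at most 6.

*Unit lengths, all nodes available.* In either network, subdivide the edges into unit edges, and let $N$ be the resulting number of nodes. Attach $N+1$ new leaves to each site by unit edges. These operations preserve the embeddings and the treewidth bound, and the size remains polynomial.

If $p$ sites are pairwise within distance $D$, their leaves form a set of $p(N+1)$ nodes of diameter at most $D+2$. Conversely, any set of $p(N+1)$ nodes contains more than $(p-1)(N+1)$ of the new leaves. It therefore contains leaves of at least $p$ different sites. If its diameter is at most $D+2$, those sites are pairwise within distance $D$. So such a set exists exactly when $J'$ has an independent set of size $p$. □

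Whether planar MDP can be solved in polynomial time remains open. A polynomial time algorithm for independent set in graphs with $\mathrm{iocp}\le1$ would settle it, together with the three problems of Corollary 1.4.
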